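# Almost optimal order for kink nonlinearities with a regular interface by one-sided regularization and extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider strongly convex energies whose derivative has a kink in the gradient variable, including von Mises plasticity with linear hardening. The second derivatives of the minimizer jump across an unknown interface, which limits the accuracy of high-order finite elements. We show that regularization can remove this limit when the solution is smooth on each side of a smooth nondegenerate interface. We smooth the kink in two one-sided ways, extrapolate each family of finite element solutions in the regularization parameter, and choose pointwise between the two results. With degree $p\ge2$ and $M$ regularization parameters, the resulting nonconforming approximation has a gradient error of order $h^{pM/(M+p-3/2)}$. The meshes are isotropic and are not fitted to the interface. We prove this on quasi-uniform meshes for closed interfaces in smooth two- and three-dimensional domains. We also prove it for an adaptive algorithm on polygons, where the interface may end on the boundary, under scale-invariant regularity and nondegeneracy assumptions at the corners and end points and for suitable algorithmic parameters. In both settings, every rate below $p/d$ in the number of degrees of freedom is attained for large $M$.

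**Key words:** nonlinear elliptic problem, nonsmooth nonlinearity, free boundary, adaptive regularization, Richardson extrapolation, high-order finite elements

## 1 Introduction

Given a bounded domain $\Omega\subset\mathbb R^d$, consider the minimizer $u$, under Dirichlet conditions, of

$$\mathcal J(v):=\int_\Omega\phi(|\nabla v|)-fv\,\mathrm dx,\qquad \phi(s):=\tfrac12s^2+\tfrac{m-1}2(s-s_0)_+^2. \tag{1.1}$$

The function $\phi'$ has a kink at $s_0$. Even for smooth data, the second derivatives of $u$ jump across the interface $\{|\nabla u|=s_0\}$, whose position is unknown. We ask whether standard finite element spaces on isotropic meshes can still be used to compute $\nabla u$ to high order.

Févotte, Rappaport, and Vohralík [5] solve (1.1) by adaptive regularization, linearization, and mesh refinement. In two dimensions, with $N$ degrees of freedom (DOFs), they observe the rate $N^{-p/2}$ for degrees $p\le3$, but only $N^{-3/2}$ for $p=4,5$. A simple count suggests the reason. The gradient error is of order $h$ on an element of size $h$ crossed by the interface. There are about $h^{1-d}$ such elements, and they contribute $h^{3/2}$ to the $L^2$ error for every $p$. Anisotropic refinement is proposed in [5] as a possible remedy.

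Optimality theorems for adaptive methods, see [17] for arbitrary degree, do not address this difficulty, since they compare with the meshes that the refinement rule can generate. For linear problems with a given interface, unfitted methods of high order are available [13]. For plasticity, we refer to [2] for $hp$ methods and to [16] for a computational study in which the mesh is moved onto the plastic front. We know of no earlier proof of arbitrarily high order for (1.1) with an unknown interface that cuts through the mesh.

The main contribution of this work is to obtain such an order from the regularization itself. One of our regularizations continues the first branch of the law slightly past the kink, and the other does the same for the second branch. Each family of regularized solutions then has an expansion in the regularization parameter that holds up to the interface and slightly beyond it. Richardson extrapolation recovers both smooth pieces of $u$ on overlapping sets, and a pointwise test decides between them. If the solution is piecewise smooth and its interface is nondegenerate (Assumption 2.2), the $L^2$ errors in $u$ and in its gradient are $O(h^{p_M})$, where

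$$p_M:=\frac{pM}{M+p-3/2}\longrightarrow p\qquad\text{as }M\to\infty. \tag{1.2}$$

For closed interfaces in smooth domains, this requires $2M$ independent Galerkin solutions on one quasi-uniform mesh (Theorem 5.2). On polygons, the interface may end at unknown points of the boundary. We then couple the regularized problems through local averages, so that no asymptotic analysis at these points is needed. An adaptive algorithm chooses the mesh and a space-dependent regularization. For large $M$ and two sufficiently small parameters, it attains the order (1.2) with $O(h^{-2}|\log h|)$ DOFs (Theorem 6.2).

Several ingredients have a long history. Extrapolation in a penalty parameter goes back to [6, 12]. Our expansion uses matched asymptotics [11], which were applied to a penalized free boundary problem in [10]. Recovering piecewise smooth functions from one-sided information is the idea behind [9, 7]. Our decay estimate uses Agmon's weights [1], and the use of local averages to force decay comes from [14]. What we add is the pair of one-sided regularizations with the pointwise switch, the coupled extrapolation, and their analysis.

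We introduce the problem and the assumptions in §2 and the scheme in §3. The expansion is constructed in §4. We treat closed interfaces in §5 and polygons in §6, and we conclude in §7.

## 2 Continuous problem statement and regularization

### 2.1 Notation

Let $d\in\{2,3\}$. We denote the $L^2$ norm on $G\cap\Omega$ by $\|\cdot\|_G$, and the norm and scalar product on $\Omega$ by $\|\cdot\|$ and $(\cdot,\cdot)$.

The unknown is either scalar, with $Dv:=\nabla v$, or $\mathbb R^d$-valued, with $Dv$ its symmetric gradient. Let $E$ be the space of values of $Dv$, and let $\beta\odot n$ be the projection of $\beta\otimes n$ onto $E$. Then $2|\beta\odot n|^2\ge|\beta|^2|n|^2$, and $\|\nabla v\|^2\le2\|Dv\|^2$ on $H^1_0(\Omega)$. We abbreviate $|v|_1:=|v|+|Dv|$ pointwise.

The constants in $\lesssim$ and $\simeq$ may depend on the problem and on the fixed parameters of the method. They do not depend on the mesh size, the regularization parameter, or the stage of the algorithm.

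### 2.2 Energy minimization

Let $\mathbb C$ be a symmetric operator and $P$ an orthogonal projection on $E$. Let $\mu\ne0$ and $s_0>0$. We suppose that $\mathbb C$ and $\mathbb C+\mu P$ have their spectra in $[\alpha,L]$, with $\alpha>0$. For $\xi\in E$, set $g(\xi):=|P\xi|-s_0$ and $\nu(\xi):=P\xi/|P\xi|$. We consider

$$\mathcal J(v):=\int_\Omega\tfrac12\mathbb CDv\cdot Dv+\tfrac\mu2g(Dv)_+^2-f\cdot v\,\mathrm dx.$$

The choice $\mathbb C=P=I$, $\mu=m-1$ gives (1.1). Isotropic elasticity with the deviatoric projection and $\mu<0$ gives static von Mises plasticity with linear hardening.

The minimizer $u\in H^1(\Omega)$ with given continuous boundary values $u_{\rm D}$ satisfies

$$(A(Du),Dv)=(f,v)\quad\forall v\in H_0^1(\Omega),\qquad A(\xi):=\mathbb C\xi+\mu g(\xi)_+\nu(\xi).$$

The two smooth branches of $A$ are $A_-(\xi):=\mathbb C\xi$ and $A_+(\xi):=\mathbb C\xi+\mu g(\xi)\nu(\xi)$. We write

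$$q:=Du,\qquad\Omega_\pm:=\{\pm g(q)>0\},\qquad\Gamma:=\{g(q)=0\}.$$

### 2.3 One-sided regularization

Let $b_0:=\alpha/(2|\mu|)$ and fix $t_0\in(0,1)$ with $(1-t_0)(1+b_0)>1$. Choose $\pi^-\in C^\infty(\mathbb R)$ such that

$$\pi^-(t)=0\ \ (t\le t_0),\qquad\pi^-(t)=t\ \ (t\ge1),\qquad0\le(\pi^-)'\le1+b_0.$$

Set $\pi^+(t):=t+\pi^-(-t)$, so that $\pi^+(t)=t$ for $t\ge-t_0$. Both profiles equal $t_+$ for $|t|\ge1$. For $0<e<s_0$, define

$$A^\pm_e(\xi):=\mathbb C\xi+\mu\,e\,\pi^\pm\big(g(\xi)/e\big)\,\nu(\xi).$$

Thus $A_e^\pm$ coincides with the branch $A_\pm$ wherever $\pm g\ge-t_0e$. Superscripts $\pm$ refer to the profile, and subscripts $\pm$ to the side of the interface.

**Lemma 2.1** (Uniform monotonicity)**.** *The map $A^\pm_e$ is smooth, its Jacobian is symmetric with spectrum in $[\alpha/2,L+\alpha/2]$, and $|A_e^\pm-A|\lesssim e$.*

*Proof.* Write $\pi=\pi^\pm$. The Jacobian is $\mathbb C+\mu\mathbb B$, where $\mathbb B$ vanishes on $\ker P$. It has the eigenvalue $\pi'(g/e)$ on $\nu$ and the eigenvalue $e\pi(g/e)/|P\xi|$ on the rest of the range of $P$. The latter is a mean value of $\pi'$, because $\pi(-s_0/e)=0$. Hence $-b_0P\le\mathbb B\le(1+b_0)P$, which gives the spectral bounds. The other claims follow from $\pi(t)=t_+$ for $|t|\ge1$. □

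### 2.4 Regular interfaces

We treat two settings together, using a length scale $r$ and an amplitude $\omega$.

**Case I.** The boundary $\partial\Omega$ is smooth, and $\Gamma\subset\Omega$ is a nonempty smooth closed hypersurface. We set $\Sigma:=\emptyset$ and $r:=\omega:=1$.

**Case II.** The domain $\Omega\subset\mathbb R^2$ is a Lipschitz polygon. The set $\Gamma$ is a nonempty finite union of disjoint smooth closed curves and arcs with end points on $\partial\Omega$. The set $\Sigma$ consists of these end points and the corners of $\Omega$. The functions $r$ and $\omega$ are smooth and positive on $\overline\Omega\setminus\Sigma$. Near $a\in\Sigma$, we have $r=|x-a|$ and $\omega=\omega_a(r)$, where, for some $\lambda\in(0,1]$,

$$t\,\omega_a(t)\lesssim(t/t')^\lambda\,t'\omega_a(t')\qquad\text{for }t\le t'. \tag{2.1}$$

We say that a function $\varphi$ has *size $w$* on a set if it is smooth there and $|\nabla^j\varphi|\le C_jwr^{-j}$ for all $j\ge0$. Let $y$ be the signed distance to $\Gamma$, positive in $\Omega_+$.

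**Assumption 2.2** (Regular interface)**.** *Case I or II holds, $u\in C^1(\overline\Omega\setminus\Sigma)$, and $\omega$ has size $\omega$. Moreover:*

*(a) for some $c_\Gamma>0$, $y$ has size $r$ in the tube $\{|y|<c_\Gamma r\}$, and $|y|\ge c_\Gamma r$ on $\partial\Omega\setminus\Sigma$;*

*(b) $\nabla^2u$ has size $\omega/r$ in $\Omega_+$ and in $\Omega_-$, and $f$ has size $\omega/r$ in $\Omega$;*

*(c) $\omega\min\{1,|y|/r\}\lesssim|g(q)|\lesssim\omega$ in $\Omega$, and $\omega\lesssim1$ on $\Gamma$.*

In Case I, this says that $f$ is smooth, $u$ is piecewise smooth, and $g(Du)$ crosses zero with nonzero slopes. Case II asks for the same at every scale around $\Sigma$. It allows $\omega=r^{\lambda-1}$ at a re-entrant corner, and powers of $r$, with or without logarithms, at an end point.

For example, the radial solution of (1.1) in a ball with a sufficiently large constant $f$ falls under Case I. For $d=2$, its restriction to a polygon whose sides cross $\Gamma$ transversally away from the corners falls under Case II.

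In Case II, (2.1) gives $\|\omega\|_{B(a,t)}\lesssim t\omega_a(t)$, so that $\omega\in L^2(\Omega)$. We will often use Hardy's inequality [8],

$$\|v/r\|\lesssim\|v/\operatorname{dist}(\cdot,\partial\Omega)\|\le C(\Omega)\|Dv\|\qquad\forall v\in H^1_0(\Omega). \tag{2.2}$$

## 3 Discrete problem and extrapolation

### 3.1 Finite element discretization

We use Lagrange elements of degree $p\ge2$, with nodal interpolation $I_h$ and exact integration. Let $V_h$ be the space with zero boundary values, and $V_h^{\rm D}$ the affine space whose boundary values interpolate $u_{\rm D}$.

In Case I, the mesh is quasi-uniform of size $h$. Its boundary elements fit $\Omega$ exactly, so that $\|v-I_hv\|_{H^1}\lesssim h^p\|v\|_{H^{p+1}}$, see [3]. In Case II, the meshes arise from newest vertex bisection of an admissible initial triangulation.

### 3.2 The extrapolated scheme

Fix $M\ge2$ and $\tau\in(0,1)$. For $0<\epsilon<s_0$ and $1\le i\le M$, let

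$$\epsilon_i:=\tau^{i-1}\epsilon,\qquad c_i:=\prod_{l\ne i}\frac{\epsilon_l}{\epsilon_l-\epsilon_i},\qquad\Lambda:=\sum_i|c_i|.$$

The weights do not depend on $\epsilon$ and sum to one. Moreover, $\Lambda\to1$ as $\tau\to0$. Lagrange's remainder formula gives

$$\Big|\sum_ic_i\varphi(\epsilon_i)-\varphi(0)\Big|\le\epsilon^M\max_{[0,\epsilon]}|\varphi^{(M)}|. \tag{3.1}$$

The scheme involves a weight $\kappa:\Omega\to(0,1]$ and a symmetric positive semidefinite form $S$ on $H_0^1(\Omega)$. We require

$$S(v,v)\le C_S\|Dv\|^2,\qquad(\Lambda-1)C_S\le\alpha/4. \tag{3.2}$$

In Case I, we simply take $\kappa=1$ and $S=0$.

For each sign, find $u_1^\pm,\dots,u_M^\pm\in V_h^{\rm D}$ such that, with $\bar u^\pm:=\sum_ic_iu_i^\pm$,

$$(A^\pm_{\epsilon_i\kappa}(Du_i^\pm),Dv)+S(u_i^\pm-\bar u^\pm,v)=(f,v)\qquad\forall v\in V_h. \tag{3.3}$$

The output is defined pointwise by

$$(u^\star,q^\star):=\begin{cases}(\bar u^-,D\bar u^-)&\text{if }g(Du_M^-)<\tfrac12t_0\epsilon_M\kappa\ \text{ and }\ g(D\bar u^-)\le0,\\(\bar u^+,D\bar u^+)&\text{otherwise.}\end{cases} \tag{3.4}$$

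The switch may occur inside an element. This is how $q^\star$ represents a kink that the mesh does not resolve.

**Lemma 3.1** (Well-posedness and stability)**.** *Under (3.2), the system (3.3) has a unique solution for each sign. If $w_1,\dots,w_M\in V_h^{\rm D}$ satisfy it up to residuals bounded by $\delta\|Dv\|$, then $\|D(u_i^\pm-w_i)\|\lesssim\delta$.*

*Proof.* For $S=0$, the equations are independent and strongly monotone. Otherwise, let $|v|_S:=S(v,v)^{1/2}$. Freeze $\bar u^\pm$ in (3.3), solve the resulting $M$ strongly monotone problems, and form the new combination. By Lemma 2.1, a change $\bar e$ of the frozen function causes changes $e_i$ with

$$\tfrac\alpha2\|De_i\|^2+|e_i|_S^2\le|\bar e|_S|e_i|_S.$$

This iteration therefore contracts $|\cdot|_S$ by the factor $\Lambda/(1+\alpha/(2C_S))<1$. It also satisfies $\|De_i\|\lesssim|\bar e|_S$, so it converges to a solution.

For stability, let $e_i:=u_i^\pm-w_i$ and $X:=\max_i|e_i|_S$. Then

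$$\tfrac\alpha2\|De_i\|^2+|e_i|_S^2\le\Lambda X|e_i|_S+\delta\|De_i\|.$$

For an index attaining $X$, (3.2) gives $\|De_i\|\le4\delta/\alpha$. Hence $X\lesssim\delta$, and the same inequality bounds the other $e_i$. Uniqueness follows. □

### 3.3 Coupling through local averages

In Case II, the form $S$ is built from a family of discs $B_j$ with centres $x_j\in\Omega$. Fix a smooth $\psi\ge0$ that is supported in the unit disc and positive on the closed disc of radius $2/3$. Let $\psi_j$ be its rescaling to $B_j$. Extending functions in $H_0^1(\Omega)$ by zero, set

$$\mathsf m_j(v):=\frac{\int_{\mathbb R^2}\psi_jv}{\int_{\mathbb R^2}\psi_j},\qquad S(v,w):=\sum_j\mathsf m_j(v)\cdot\mathsf m_j(w),\qquad\mathsf Sv:=\sum_j\frac{\mathsf m_j(v)\,\psi_j}{\int_{\mathbb R^2}\psi_j}. \tag{3.5}$$

Then $S(v,w)=(\mathsf Sv,w)$.

## 4 Expansion in the regularization parameter

Throughout this section, Assumption 2.2 holds and the pair $(\kappa,S)$ is *scale-adapted*. In Case I, this means $(\kappa,S)=(1,0)$. In Case II, it means that:

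- $\kappa\le1$ has size $\kappa$, and $\kappa\simeq\min\{1,\omega\}$;
- $S$ is given by (3.5) for discs that cover $\Omega$ with bounded overlap and have radii $\simeq Hr(x_j)$.

Here $H>0$ is a small fixed parameter, and the constants in the second condition are independent of $H$. The estimates below depend on the pair only through $H$ and the constants in these two conditions.

### 4.1 The linearized transmission problem

Let $\mathbb A:=A_\pm'(q)$ in $\Omega_\pm$. Its spectrum lies in $[\alpha,L]$. Assumption 2.2(c) gives $|Pq|\gtrsim1+\omega$ in $\Omega_+$. Since $\nu$ is homogeneous of degree zero, $\mathbb A$ has size $1$ on each side of $\Gamma$.

**Lemma 4.1** (Scale-invariant regularity)**.** *Let $H$ be small enough. Let $F$ have size $\omega/r$ in $\Omega_\pm$, and let $\varphi$ have size $\omega$ on $\Gamma$. Then the solution $z\in H_0^1(\Omega)$ of*

$$(\mathbb ADz,Dv)+S(z,v)=(F,v)+\int_\Gamma\varphi\cdot v\qquad\forall v\in H_0^1(\Omega) \tag{4.1}$$

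*has size $\omega r$ in $\Omega_\pm$.*

*Proof.* We use local regularity for strongly elliptic systems with piecewise smooth coefficients [15, Chapter 4]. Near an interior point, a smooth Dirichlet boundary, or a smooth interface, each piecewise Sobolev norm of the solution is bounded by its $H^1$ norm and finitely many norms of the data on a larger neighbourhood. This settles Case I.

In Case II, (2.2) and the scaled trace inequality bound the right-hand side of (4.1) by $C\|\omega\|\|Dv\|$, so $z$ exists. Let $\mathsf d$ be the path metric in $\Omega$ with density $1/r$. Fix $x_0\in\Omega$ and set

$$b:=1+\sup r|\nabla\log(\omega r)|,\qquad\chi:=e^{-b\,\mathsf d(\cdot,x_0)},\qquad w:=\chi z.$$

We may test with $\chi^2z$ by (2.2). The symmetry of $\mathbb A$ gives

$$(\mathbb ADz,D(\chi^2z))=(\mathbb ADw,Dw)-(\mathbb A(z\odot\nabla\chi),z\odot\nabla\chi)\ge\alpha\|Dw\|^2-Lb^2\|w/r\|^2.$$

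On $B_j\cap\Omega$, we have $\chi/\chi(x_j)=1+O(bH)$. Hence

$$S(z,\chi^2z)\ge S(w,w)-CbH\|w/(Hr)\|^2.$$

The Poincaré inequality on the discs gives $\|w/(Hr)\|^2\le C(\|Dw\|^2+S(w,w))$. These constants do not depend on $H$, so both negative terms can be absorbed when $H$ is small. The right-hand side of (4.1) is at most $C\|\chi\omega\|\|Dw\|$. Therefore

$$\|\chi\nabla z\|+\|\chi z/r\|\lesssim\|\chi\omega\|\le(\omega r)(x_0)\Big(\int_\Omega e^{-2\mathsf d(x,x_0)}\frac{\mathrm dx}{r^2}\Big)^{1/2}\lesssim(\omega r)(x_0).$$

The last integral is bounded by summing over dyadic annuli around $\Sigma$.

In particular, $|\mathsf m_j(z)|\lesssim(\omega r)(x_j)$, so $\mathsf Sz$ has size $\omega/r$. Now rescale $B(x_0,cr(x_0))$ to unit size and divide $z$ by $(\omega r)(x_0)$. The geometry, the coefficients, the data, and the $H^1$ norm of the solution are uniformly bounded. Local regularity finishes the proof. □

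### 4.2 Functions with a layer

After decreasing $c_\Gamma$, we write points of the tube as $x=x'+yn(x')$, where $x'\in\Gamma$ and $n=\nabla y$. We put $Y:=y/\epsilon$. The notation $\pm Y\gg0$ means that $\pm Y/r(x')$ exceeds a constant.

Functions of a given size in $\Omega_\pm$ have linear extensions of the same size to the tube: extend on balls of radius $\simeq r$ and use a partition of unity. Subtracting an affine function on each ball first, we also obtain extensions $u_\pm$ of $u|_{\Omega_\pm}$ whose second derivatives have size $\omega/r$.

Consider a family of functions $\varphi_\epsilon$, defined for small $\epsilon>0$.

- It has *outer size $w$* if, for some $Y_0$, it equals $\varphi_\pm(x,\epsilon)$ where $\pm y\ge Y_0\epsilon r$. Here $\varphi_\pm$ is smooth on $\Omega_\pm\times[0,\epsilon_0]$, and it and all its $\epsilon$-derivatives have size $w$.
- It has *inner size $w$* if, for every $Y_1$, the function $\varphi_\epsilon(x'+\epsilon Yn)$ is smooth in $(x',Y,\epsilon)$ for $|Y|\le Y_1r(x')$ and small $\epsilon\ge0$, and it and all its $\epsilon$-derivatives have size $w(x')$ in the variables $(x',Y)$.

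We write $\varphi\in\mathcal F^{k,l}(w)$ if $\epsilon^{-k}\varphi_\epsilon$ has outer size $w$ and $\epsilon^{-l}\varphi_\epsilon$ has inner size $w$. The values of these functions at $\epsilon=0$ are the outer and inner *leading terms*. We use three rules.

**(R1)** In the inner variables, $\nabla$ is $\epsilon^{-1}n\,\partial_Y$ plus a tangential operator with coefficients of size $1$. Hence $\nabla$ maps $\mathcal F^{k,l}(w)$ to $\mathcal F^{k,l-1}(w/r)$.

**(R2)** If the leading terms of $\varphi\in\mathcal F^{k,l}(w)$ vanish, then $\varphi\in\mathcal F^{k+1,l+1}(w)$ by Taylor's formula.

**(R3)** If $\varphi\in\mathcal F^{0,0}(w)$, then $\mathsf m_j(\varphi_\epsilon)$ is smooth up to $\epsilon=0$, with derivatives $\lesssim w(x_j)$. Its value at $0$ is the average of the outer leading term. Indeed, $\varphi_\epsilon-\varphi_\pm(\cdot,\epsilon)$ is supported in the layer, where the substitution $y=\epsilon Y$ produces $\epsilon$ times a smooth function. Inner smoothness on each side of $Y=0$ suffices for this rule.

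We also need a gluing formula. Let $l\in\{1,2\}$ and suppose $z_+-z_-=y^l\delta$ in the tube, with $\delta$ of size $\omega r^{1-l}$. Let $\beta(x',Y)$ have size $\omega$ for bounded $Y/r$, vanish for $Y\ll0$, and equal $lY^{l-1}\delta(x')$ for $Y\gg0$. Let $\Theta$ be a smooth function of $Y/r(x')$ that equals $0$ below $-1$ and $1$ above $1$. Let $\zeta$ be a cutoff of size $1$, supported in the tube and equal to $1$ in a thinner tube. Define

$$\mathcal G_l(z,\beta):=z_-+\Theta\,(z_+-z_-)+\epsilon^l\zeta\Big(\int_{-\infty}^Y\beta\,\mathrm dY'-\Theta\,Y^l\delta(x')\Big)$$

in the tube, and $\mathcal G_l(z,\beta):=z_\pm$ elsewhere.

This function is smooth across $\Gamma$. The bracket does not depend on $Y$ for $\pm Y\gg0$, so the outer parts are $z_\pm+O(\epsilon^l)$. In the inner variables,

$$\mathcal G_l(z,\beta)=z_-+\epsilon^l\int_{-\infty}^Y\beta\,\mathrm dY'+O(\epsilon^{l+1}), \tag{4.2}$$

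where the remainder is $\epsilon^{l+1}$ times a family of inner size $\omega r$.

### 4.3 Approximate solutions

For $U\in u+H_0^1(\Omega)$ smooth in $\Omega$, define the residual

$$R^\pm_\epsilon(U):=f+\operatorname{div}A^\pm_{\epsilon\kappa}(DU)-\mathsf S(U-u).$$

**Proposition 4.2** (Expansion to any order)**.** *Let $H$ be small enough. For each sign and all small $\epsilon$, there is $U_\epsilon^\pm\in u+H_0^1(\Omega)$, smooth in $\Omega$, such that*

$$|U_\epsilon^\pm-u|\lesssim\epsilon^2\omega r,\qquad|\nabla(U_\epsilon^\pm-u)|\lesssim\epsilon\omega, \tag{4.3a}$$
$$|\nabla^jU_\epsilon^\pm|\le C_j\omega r^{1-j}\big(1+\epsilon^{2-j}\mathbf 1_{\mathcal L}\big)\qquad(j\ge2), \tag{4.3b}$$
$$|R_\epsilon^\pm(U_\epsilon^\pm)|\lesssim\epsilon^M\omega/r. \tag{4.3c}$$

*Here $\mathcal L:=\{|y|\le Y_0\epsilon r\}$ for a constant $Y_0$. The extrapolants $\bar U^\pm:=\sum_ic_iU^\pm_{\epsilon_i}$ satisfy*

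$$|\bar U^\pm-u|_S\lesssim\epsilon^M,\qquad|\bar U^\pm-u|_1\lesssim\epsilon^M\omega\quad\text{in }\Omega\setminus\mathcal L. \tag{4.4}$$

*Proof.* We fix the profile $\pi=\pi^\pm$ and omit its superscript.

*Step 1: the jump of the second derivatives.* On $\Gamma$, write $\nu=\nu(q)$ and set

$$\mathbb C_n\beta:=\mathbb C(\beta\odot n)n,\qquad\mathsf e:=\mathbb C_n^{-1}\nu n,\qquad\vartheta:=\nu n\cdot\mathsf e,\qquad\gamma_\pm:=\partial_ng(Du_\pm).$$

Assumption 2.2 gives $\gamma_\pm\simeq\omega/r$. For $t\in[-b_0,1+b_0]$, we have $\mathbb C+t\mu\,\nu\otimes\nu\ge\alpha/2$. Thus $\mathbb C_n+t\mu\,(\nu n)\otimes(\nu n)$ is uniformly positive definite. Taking determinants shows that

$$1+t\mu\vartheta\simeq1. \tag{4.5}$$

Since $u$ is $C^1$, we can write $u_+-u_-=y^2\delta$. Subtracting the two branch equations on $\Gamma$ gives $2\mathbb C_n\delta+\mu\gamma_+\nu n=0$. We also have $\gamma_+=\gamma_-+2\nu n\cdot\delta$. Consequently,

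$$2\delta=-\mu\gamma_+\mathsf e,\qquad\gamma_-=(1+\mu\vartheta)\gamma_+\qquad\text{on }\Gamma. \tag{4.6}$$

*Step 2: the leading profile.* With $\kappa=\kappa(x')\simeq\omega(x')$, define $T(x',Y)$ and $\beta_0(x',Y)$ by

$$T+\mu\vartheta\,\kappa\pi(T/\kappa)=\gamma_-Y,\qquad\beta_0:=-\mu\,\kappa\pi(T/\kappa)\,\mathsf e. \tag{4.7}$$

By (4.5), $T$ is unique and increasing in $Y$, and it has size $\omega$ for bounded $Y/r$. By (4.6), $\beta_0=0$ for $Y\ll0$ and $\beta_0=2Y\delta$ for $Y\gg0$.

Call a family $U$ *admissible* if $U=\mathcal G_2(u,\beta_0)+\epsilon^2Z$, where $Z\in H_0^1(\Omega)$ is smooth in $\Omega$, $Z\in\mathcal F^{0,0}(\omega r)$, and $\nabla Z\in\mathcal F^{0,0}(\omega)$. Admissible families satisfy (4.3a) and (4.3b). By (4.2) and (4.7), they have the inner expansions

$$\nabla U=\nabla u_-+\epsilon\beta_0\otimes n+O(\epsilon^2),\qquad g(DU)=\epsilon T+O(\epsilon^2). \tag{4.8}$$

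Here $O(\epsilon^2)$ means $\epsilon^2$ times a family of inner size $\omega$. In particular, $g(DU)/(\epsilon\kappa)$ has inner size $1$.

The outer parts of $U$ have the form $u+\epsilon^2Z_\pm(x,\epsilon)$. By Assumption 2.2(c), and after increasing $Y_0$, we have $\pm g(DU)\ge\epsilon\kappa$ where $\pm y\ge Y_0\epsilon r$. There the regularized law is the smooth branch $A_\pm$.

It follows that the Jacobian $A'_{\epsilon\kappa}(DU)$ belongs to $\mathcal F^{0,0}(1)$. For every admissible $U$, its outer leading term is $\mathbb A$ and its inner leading term is

$$\mathbb A_0(x',Y):=\mathbb C+\mu\pi'(T/\kappa)\,\nu\otimes\nu.$$

For $\pm Y\gg0$, this equals the one-sided trace $\mathbb A_\pm$ of $\mathbb A$.

We claim that $R_\epsilon(U)\in\mathcal F^{2,1}(\omega/r)$. By (R3), $\mathsf S(U-u)$ is $\epsilon^2$ times a smooth function of $(x,\epsilon)$ of size $\omega/r$. The outer assertion then follows from the equation for $u$. In the inner variables, (4.8) gives

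$$A_{\epsilon\kappa}(DU)=\mathbb CDu_-+\epsilon\big[\mathbb C(\beta_0\odot n)+\mu\kappa\pi(T/\kappa)\nu\big]+O(\epsilon^2).$$

The bracket annihilates $n$ by (4.7), and $f+\operatorname{div}\mathbb CDu_-$ vanishes on $\Gamma$. The inner assertion follows from (R1).

*Step 3: induction.* Let $U$ be admissible with $R_\epsilon(U)\in\mathcal F^{k,k-1}(\omega/r)$ for some $k\ge2$. Denote the outer and inner leading terms of the residual by $F(x)$ and $F_0(x',Y)$. Then $F_0=0$ for $\pm Y\gg0$, because the residual is of order $\epsilon^k$ there.

Let $z$ solve (4.1) with $\varphi:=\int_{\mathbb R}F_0\,\mathrm dY$. It has size $\omega r$ on each side by Lemma 4.1, and

$$F+\operatorname{div}\mathbb ADz-\mathsf Sz=0\ \text{ in }\Omega_\pm,\qquad(\mathbb A_+Dz_+-\mathbb A_-Dz_-)n=-\varphi\ \text{ on }\Gamma. \tag{4.9}$$

Define $\beta(x',Y)$ by the uniformly invertible linear system

$$\mathbb A_0(Dz_-+\beta\odot n)n=(\mathbb A_-Dz_-)n-\int_{-\infty}^YF_0\,\mathrm dY'. \tag{4.10}$$

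Then $\beta=0$ for $Y\ll0$. By (4.9) and the continuity of $z$, we have $\beta=\partial_n(z_+-z_-)$ for $Y\gg0$. Hence $Z:=\mathcal G_1(z,\beta)$ is defined and $U+\epsilon^kZ$ is admissible. Its residual is

$$R_\epsilon(U)+\epsilon^k\big(\operatorname{div}(\bar{\mathbb A}DZ)-\mathsf SZ\big),\qquad\bar{\mathbb A}:=\int_0^1A'_{\epsilon\kappa}(DU+t\epsilon^kDZ)\,\mathrm dt.$$

This belongs to $\mathcal F^{k,k-1}(\omega/r)$. Its outer leading term vanishes by (R3) and (4.9). Its inner leading term is $F_0+\partial_Y[\mathbb A_0(Dz_-+\beta\odot n)n]$, which vanishes by (4.10). By (R2), the new residual belongs to $\mathcal F^{k+1,k}(\omega/r)$.

We stop at $k=M+1$, which gives (4.3c). To obtain (4.4), apply (3.1) to the outer parts and to the averages $\mathsf m_j(U_\epsilon-u)$, and use $\sum_j(\omega r)(x_j)^2\lesssim\|\omega\|^2$. □

### 4.4 Validity across the interface

We now use that the profiles are one-sided. Let

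$$\mathcal L^\pm:=\big\{x\in\mathcal L:\ \pm\gamma_\pm(x')\,y\ge-\tfrac34t_0\epsilon_M\kappa(x')\big\}.$$

This set contains $\mathcal L\cap\Omega_\pm$ and extends past $\Gamma$ by a distance $\simeq\epsilon r$.

**Proposition 4.3** (One-sided accuracy)**.** *For small $\epsilon$, the functions of Proposition 4.2 satisfy*

$$|\bar U^\pm-u_\pm|_1\lesssim\epsilon^M\omega\qquad\text{in }\mathcal L^\pm. \tag{4.11}$$

*Moreover,*

$$g(DU^-_{\epsilon_M})\le\tfrac13t_0\epsilon_M\kappa\ \text{ in }\mathcal L\cap\Omega_-,\qquad g(DU^-_{\epsilon_M})\ge\tfrac23t_0\epsilon_M\kappa\ \text{ in }\mathcal L\setminus\mathcal L^-. \tag{4.12}$$

*Proof.* For the profile $\pi^\pm$, (4.6) and (4.7) give $T=\gamma_\pm Y$ as long as $\pm\gamma_\pm Y\ge-t_0\kappa$. Since $T$ is increasing, (4.8) yields (4.12).

It also shows that $U:=U^\pm_{\epsilon_i}$ satisfies $\pm g(DU)>-t_0\epsilon_i\kappa$ in $\mathcal L^\pm$. On this set, $U$ therefore solves the smooth equation

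$$\operatorname{div}A_\pm(DU)=\Phi:=R^\pm_{\epsilon_i}(U)-f+\mathsf S(U-u).$$

The normal block of $A_\pm'(DU)$ is uniformly invertible there. We can thus solve for $\partial_y^2U$ and write

$$\partial_y\nabla U=\mathbb M(x,PDU)\,[\nabla_{x'}\nabla U,\ \Phi], \tag{4.13}$$

where the linear map $\mathbb M$ is smooth in $PDU$ and has size $1$ in $x$.

By (4.8), every purely tangential derivative of $\nabla U$ of order $j\ge1$ is $\lesssim\omega r^{-j}$. The residual belongs to $\mathcal F^{M+1,M}(\omega/r)$. Hence every derivative of $\Phi$ of order $j$ that contains at most $M$ normal derivatives is $\lesssim\omega r^{-1-j}$. Differentiate (4.13) and use induction on the number of normal derivatives, recalling that $\omega\lesssim1$ in the tube. This gives

$$|\partial_y^{M+1}\nabla U|\lesssim\omega r^{-M-1}\qquad\text{in }\mathcal L^\pm.$$

Extend the outer part $u_\pm+\epsilon^2Z_\pm(x,\epsilon)$ across $\Gamma$. At the parameter $\epsilon_i$, it satisfies the same bound and coincides with $U$ where $\pm y\ge Y_0\epsilon_ir$. By Taylor's formula along the normals, the two functions differ by $\lesssim\epsilon^{M+1}\omega$ in $|\cdot|_1$ on $\mathcal L^\pm$. Applying (3.1) to the extended outer part proves (4.11). □

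## 5 Error estimates

### 5.1 The pointwise switch

**Lemma 5.1** (Stability of the switch)**.** *Let $U^\pm_\epsilon$ be constructed from a scale-adapted pair $(\kappa^\circ,S^\circ)$. Apply (3.4) to arbitrary functions $u_i^\pm\in H^1(\Omega)$, with a weight $\kappa$ that equals $\kappa^\circ$ outside a set $\mathcal C$. Define*

$$\mathcal E:=\epsilon^M\omega+\sum_{\pm,\,i}|u_i^\pm-U^\pm_{\epsilon_i}|_1.$$

*Then, for small $\epsilon$ and almost everywhere,*

$$|u-u^\star|+|q-q^\star|\lesssim\mathcal E+\epsilon\omega\mathbf 1_{\mathcal C}.$$

*Proof.* Outside $\mathcal L$, both candidates have error $\lesssim\mathcal E$ by (4.4). Everywhere, both have error $\lesssim\mathcal E+\epsilon\omega$ by (4.3a). It remains to consider $x\in\mathcal L\setminus\mathcal C$ with $\mathcal E\le c_*\epsilon\omega$, where $c_*$ is a small constant. There $\kappa\simeq\omega$.

If (3.4) selects the sign of the phase containing $x$, we conclude by (4.11). In the two remaining cases, we use

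$$|u_+-u_-|_1\lesssim\omega|y|/r\simeq|g(Du_-)|\qquad\text{in }\mathcal L. \tag{5.1}$$

Suppose that $x\in\Omega_+$ and that the minus sign is selected. For small $c_*$, the first test in (3.4) and (4.12) imply $x\in\mathcal L^-$. Hence $|\bar u^--u_-|_1\lesssim\mathcal E$. Since $g$ is $1$-Lipschitz, the second test gives $0<g(Du_-)\lesssim\mathcal E$. We conclude by (5.1).

Suppose that $x\in\Omega_-$ and that the plus sign is selected. For small $c_*$, the first test holds by (4.12), so the second one fails. Since $|\bar u^--u_-|_1\lesssim\mathcal E$, this gives $|g(Du_-)|\lesssim\mathcal E$. Thus $|y|\lesssim c_*\epsilon r$, and $x\in\mathcal L^+$ for small $c_*$. We conclude by (4.11) and (5.1). □

### 5.2 Closed interfaces

**Theorem 5.2** (Almost optimal order on quasi-uniform meshes)**.** *Let Assumption 2.2 hold in Case I. Fix $p\ge2$, $M\ge2$, and $\tau\in(0,1)$, and take $\kappa=1$ and $S=0$. For all small $\epsilon$, the output of (3.3)–(3.4) satisfies*

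$$\|u-u^\star\|+\|Du-q^\star\|\lesssim h^p\epsilon^{3/2-p}+\epsilon^M.$$

*For $\epsilon=h^{p_M/M}$ and small $h$, the error is $\lesssim h^{p_M}$, with $O(h^{-d})$ DOFs.*

*Proof.* The layer has measure $\lesssim\epsilon$, so (4.3b) gives $\|U^\pm_{\epsilon_i}\|_{H^{p+1}}\lesssim\epsilon^{3/2-p}$. By (4.3c) and Lemma 2.1, the interpolants $I_hU^\pm_{\epsilon_i}\in V_h^{\rm D}$ satisfy (3.3) up to residuals $\lesssim h^p\epsilon^{3/2-p}+\epsilon^M$. Lemma 3.1 gives the same bound for $\|\mathcal E\|$. Apply Lemma 5.1 with $\mathcal C=\emptyset$. The stated choice of $\epsilon$ makes the two terms equal. □

For the minimal energy, no switch is needed. Let $\mathcal J_e^\pm$ be obtained from $\mathcal J$ by replacing $\frac12g_+^2$ with $e^2\int_{-\infty}^{g/e}\pi^\pm$.

**Corollary 5.3** (Minimal energy)**.** *In Theorem 5.2, let also $u_{\rm D}=0$. Then*

$$\Big|\mathcal J(u)-\sum_ic_i\mathcal J^\pm_{\epsilon_i}(u_i^\pm)\Big|\lesssim h^{2p}\epsilon^{3-2p}+\epsilon^M.$$

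*Proof.* The argument for (R3) shows that $\mathcal J^\pm_\epsilon(U_\epsilon^\pm)$ is smooth up to $\epsilon=0$, where it equals $\mathcal J(u)$. Thus (3.1) applies to it. With $e_i:=u_i^\pm-U^\pm_{\epsilon_i}$, Lemma 2.1 and (4.3c) give

$$|\mathcal J^\pm_{\epsilon_i}(u_i^\pm)-\mathcal J^\pm_{\epsilon_i}(U^\pm_{\epsilon_i})|\lesssim\epsilon^M\|De_i\|+\|De_i\|^2.$$

The bound on $\|De_i\|$ from the preceding proof finishes the argument. □

## 6 Adaptive algorithm for polygons

We now consider Case II, where the end points of $\Gamma$ and the amplitude $\omega$ are unknown. The algorithm infers the scales it needs from a previous approximation.

### 6.1 Choice of the scales

Let $\tilde q\in L^2(\Omega)$ and $\eta>0$ be given, and put $G:=g(\tilde q)$. Let $G_\pm$ denote the positive and negative parts of $G$. A disc $B=B(a',t)$ with $a'\in\partial\Omega$ is *flagged* in either of the following cases:

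- $a'$ is a corner and $\|G\|_B\ge2\eta$;
- $\min\{\|G_+\|_B,\|G_-\|_B\}\ge2\eta$.

Define

$$\varrho(x):=\inf_{B(a',t)\text{ flagged}}\big(|x-a'|+t\big),\qquad\hat\omega(x):=\frac{\|G\|_{B(x,2\varrho(x))}}{\varrho(x)}. \tag{6.1}$$

The function $\varrho$ is $1$-Lipschitz and is at least $\operatorname{dist}(\cdot,\partial\Omega)$.

For $H\le1/8$, choose a maximal family of disjoint discs $B(x_j,H\varrho(x_j)/4)$ with $x_j\in\Omega$. The discs $B_j:=B(x_j,H\varrho(x_j))$ have bounded overlap, and they cover $\Omega$ even when shrunk by the factor $2/3$. They define $S$ by (3.5), and we set

$$\kappa:=\frac{\sum_j\psi_j\min\{1,\hat\omega(x_j)\}}{\sum_j\psi_j}. \tag{6.2}$$

By (2.2), we can take $C_S=C_\Omega H^{-2}$, where $C_\Omega$ depends only on $\Omega$ and $\psi$. Thus (3.2) holds if

$$(\Lambda-1)\,C_\Omega H^{-2}\le\alpha/4, \tag{6.3}$$

which is true for small $\tau$.

For the analysis, choose $t_a$ with $t_a\omega_a(t_a)=\eta$ for each $a\in\Sigma$. Let $r_\eta:=t_a$ and $\omega_\eta:=\omega_a(t_a)$ in $B(a,t_a)$. Outside these discs, let $r_\eta:=r$ and $\omega_\eta:=\omega$.

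**Lemma 6.1** (Detection of the scales)**.** *Let Assumption 2.2 hold in Case II. If $\eta$ is small and $\|\tilde q-q\|\le\eta$, then flagged discs exist, $\varrho\simeq r_\eta$, and $\hat\omega\simeq\omega_\eta$.*

*Proof.* Each norm of $G$ or $G_\pm$ differs by at most $\eta$ from the corresponding norm for $g(q)$. Assumption 2.2 gives $\|g(q)\|_{B(a,t)}\simeq t\omega_a(t)$ for small $t$. If $a$ is an end point, then $\Gamma$ meets every small circle around $a$, and the same equivalence holds for both $g(q)_+$ and $g(q)_-$. By (2.1), $B(a,Ct_a)$ is flagged for a large constant $C$. Hence $\varrho\lesssim r_\eta$.

Conversely, let $B(a',t)$ be flagged. Either $a'$ is a corner, or $g(q)$ takes both signs in this disc. In the second case, $\Gamma$ meets $B(a',Ct)$. By Assumption 2.2(a), we have $r\lesssim t$ at the meeting point. In both cases, $B(a',t)\subset B(a,C't)$ for some $a\in\Sigma$. The norm of $g(q)$ on this disc is at least $\eta$, so (2.1) gives $t\gtrsim t_a$. Hence $\varrho\gtrsim r_\eta$.

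Finally, $B(x,2\varrho(x))$ contains a flagged disc. The norms of $G$ and $g(q)$ on it are therefore comparable and at least $\eta$. They are $\lesssim r_\eta\omega_\eta$ by (2.1). Outside the discs $B(a,t_a)$, they are $\gtrsim r\omega$ by Assumption 2.2(c). Inside, $r_\eta\omega_\eta=\eta$. □

### 6.2 The algorithm and its convergence

**Algorithm 1: Adaptive regularization with extrapolation**

**Parameters:** $p$, $M$, $H$, $\tau$, and $h$. Set $\epsilon:=h^{p_M/M}$.

**Initialization:** Let $\tilde q$ be $D$ of the unregularized Galerkin solution on a quasi-uniform mesh of size $h$.

**For** $\ell=1,\dots,2M-2$:

1. Set $\eta:=\epsilon^{\ell/2}$, and compute $\varrho$, $\kappa$, and $S$ as in §6.1.
2. Bisect the initial mesh until $h_K\le h\inf_K\varrho$ for every element $K$.
3. Solve (3.3) for both signs, and form $(u^\star,q^\star)$ by (3.4).
4. Set $\tilde q:=q^\star$.

**Return** $(u^\star,q^\star)$.

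**Theorem 6.2** (Almost optimal order on polygons)**.** *Let Assumption 2.2 hold in Case II, and let $p\ge2$. Take $M$ so large that $p_M/M\le\lambda/2$, take $H$ sufficiently small depending on the problem, and let $\tau$ satisfy (6.3). For all small $h$, Algorithm 1 is well defined, each of its meshes has $\lesssim h^{-2}|\log h|$ elements, and*

$$\|u-u^\star\|+\|Du-q^\star\|\lesssim h^{p_M}.$$

*In particular, the error is $O(N^{-s})$ for any prescribed $s<p/2$ if $M$ is large enough, where $N$ is the largest number of DOFs used.*

*Proof.* We first analyse one stage, supposing that $\|\tilde q-q\|\le\eta$. Let $\mathcal C:=\Omega\cap\bigcup_aB(a,3t_a)$. By (2.1),

$$\|\omega\|_{\mathcal C}+\|\omega_\eta\|_{\mathcal C}\lesssim\eta. \tag{6.4}$$

*Step 1: a scale-adapted pair.* Lemma 6.1 gives $\kappa\simeq\min\{1,\omega_\eta\}$ and $|\nabla^j\kappa|\le C_j\kappa r_\eta^{-j}$. Let $\chi$ be a cutoff of size $1$ that equals $1$ on the discs $B(a,t_a)$ and vanishes outside the discs $B(a,2t_a)$. Set

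$$\kappa^\circ:=\chi\frac{\omega}{1+\omega}+(1-\chi)\kappa.$$

To define $S^\circ$, discard the discs $B_j$ whose centres lie in some $B(a,t_a)$. Then cover each $\Omega\cap B(a,2t_a)$, with bounded overlap, by additional discs centred in it whose radii are $H$ times the value of $r$ at their centres.

For small $H$, the pair $(\kappa^\circ,S^\circ)$ is scale-adapted, with constants independent of $\eta$ and $\tilde q$. The comparison constants for the radii do not depend on $H$, so Lemma 4.1 applies. The two pairs differ only in $\mathcal C$, and (2.2) gives

$$|(S-S^\circ)(w,v)|\lesssim\|w/r\|_{\mathcal C}\|Dv\|\qquad\forall v,w\in H_0^1(\Omega). \tag{6.5}$$

Fix a sign, and let $U_i:=U^\pm_{\epsilon_i}$ be given by Proposition 4.2 for this pair.

*Step 2: interpolation.* Elements that do not meet $\mathcal C$ satisfy $h_K\lesssim hr$. By (4.3b) and $\|\omega\|_{\mathcal L}\lesssim\epsilon^{1/2}$, their total $H^1$ interpolation error is $\lesssim h^p\epsilon^{3/2-p}=\epsilon^M$.

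Elements that meet $B(a,3t_a)$ satisfy $h_K\lesssim ht_a$ and lie in $B(a,4t_a)$. Let $p_*:=4/(4-\lambda)\in(1,2)$. We use the standard estimate

$$\|v-I_hv\|_{H^1(K)}\lesssim h_K^{\lambda/2}\|\nabla^2v\|_{L^{p_*}(K)}. \tag{6.6}$$

By (4.3b) and (2.1), we have $|\nabla^2U_i|\lesssim\eta(r/t_a)^\lambda r^{-2}$ in $B(a,4t_a)$. Its $L^{p_*}$ norm there is $\lesssim\eta t_a^{-\lambda/2}$. Summing (6.6), with $p_*<2$, gives an error $\lesssim h^{\lambda/2}\eta\le\epsilon\eta$. Altogether,

$$\|U_i-I_hU_i\|_{H^1(\Omega)}\lesssim\epsilon^M+\epsilon\eta. \tag{6.7}$$

*Step 3: consistency.* Insert $w_i:=I_hU_i$ in (3.3), and put $d_i:=w_i-U_i$. With bars denoting extrapolation and the sign omitted, the residual is

$$\begin{aligned}&(A_{\epsilon_i\kappa}(Dw_i)-A_{\epsilon_i\kappa}(DU_i),Dv)+S(d_i-\bar d,v)\\&\quad+(A_{\epsilon_i\kappa}(DU_i)-A_{\epsilon_i\kappa^\circ}(DU_i),Dv)+(S-S^\circ)(U_i-\bar U,v)\\&\quad-S^\circ(\bar U-u,v)-(R_{\epsilon_i}(U_i),v).\end{aligned}$$

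All $d_i$ have the same trace, so $d_i-\bar d\in H_0^1(\Omega)$. The first line is therefore $\lesssim(\epsilon^M+\epsilon\eta)\|Dv\|$ by (6.7). The second line is $\lesssim\epsilon\eta\|Dv\|$ by Lemma 2.1, (4.3a), (6.4), and (6.5). The third is $\lesssim\epsilon^M\|Dv\|$ by (4.4), (4.3c), and (2.2). Lemmas 3.1 and 5.1 now give

$$\|u-u^\star\|+\|q-q^\star\|\le C(\epsilon^M+\epsilon\eta), \tag{6.8}$$

with $C$ independent of $h$, $\eta$, and $\tilde q$.

*Step 4: induction over the stages.* Assumption 2.2 gives $u\in W^{2,p_*}(\Omega)$. By (6.6) and Céa's lemma, the initial error is $\lesssim h^{\lambda/2}\le\epsilon$. It is thus at most $\epsilon^{1/2}$ for small $h$.

For $\ell\le2M-3$ and small $h$, the right-hand side of (6.8) is at most $\epsilon^{(\ell+1)/2}$. This is the hypothesis of the next stage. At the last stage, $\eta=\epsilon^{M-1}$, so the error is $\lesssim\epsilon^M=h^{p_M}$.

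*Step 5: the number of elements.* By (2.1), $t_a\gtrsim\eta^{1/\lambda}$. Hence only $O(|\log h|)$ generations of elements violate the criterion in line 2 of the algorithm. Such an element $K$ lies within a distance $Ch_K/h$ of $\Sigma$, so there are $O(h^{-2})$ of them per generation. By [4], the number of elements created by bisection, including those needed for conformity, is bounded by a constant times the number marked. This proves the count. □

**Remark 6.3** (Cost)**.** Lemma 5.1 holds for arbitrary functions, so it suffices to solve the discrete problems to accuracy $\epsilon^M$. The fixed-point iteration in Lemma 3.1 contracts uniformly. So does Zarantonello's iteration [18] for each strongly monotone problem. Each loop thus needs $O(|\log h|)$ steps. The cost in the sense of [5], namely the sum of the DOFs over all linear solves, is $O(h^{-d}|\log h|^3)$ in both cases. The rates below $p/d$ therefore also hold with respect to this cost.

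## 7 Conclusion and future work

We have shown that, at a regular interface, a kink in the constitutive law does not limit the order that can be obtained from Galerkin solutions on isotropic unfitted meshes. One-sided regularization, extrapolation, and a pointwise switch recover every order below the polynomial degree. On polygons, a coupling through local averages and an adaptive choice of scales extend this to conical singularities at the corners and at the end points of the interface.

The results have several limitations. Assumption 2.2 concerns the solution and is not derived from the data. In particular, we have not verified it for the L-shaped experiment in [5]. The estimates are asymptotic, their constants depend on $L/\alpha$ and $M$, and no numerical experiments are reported. Finally, the output is nonconforming, so the primal-dual gap does not directly certify it. It would be of interest to construct a conforming primal-dual pair of the same order, and to treat interfaces that touch the boundary tangentially or reach it in three dimensions.
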